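# Cooperative Multi-Agent Reinforcement Learning: Minimax Regret with Horizon-Free Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ agents that learn one episodic linear MDP and contact a central server asynchronously. With feature dimension $d$, horizon $H$ and $K$ episodes in total, Min et al. (2023) obtained regret $\tilde O(d^{3/2}H^2\sqrt K)$ using $\tilde O(dHM^2)$ communication rounds. We give a deterministic, polynomial-time algorithm that uses $\tilde O(dM)$ rounds and has regret $\tilde O(d\sqrt{H^3K}+d^6H^5M)$, for every fixed participation order and adversarial initial states. The leading term is minimax optimal, and the number of rounds has no polynomial dependence on the horizon. We also determine the regret–communication trade-off for large $K$, up to logarithmic factors. In particular, minimax regret takes $\tilde\Theta(M\min\{d,HM\})$ rounds.

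## 1 Introduction

Agents that face the same unknown environment learn faster by pooling their experience, and they pay for this in communication. Min et al. (2023) studied this trade-off in linear MDPs when agents act in an arbitrary order and only the active agent may contact the server. Their main theorem gives regret $\tilde O(d^{3/2}H^2\sqrt K)$ with $\tilde O(dHM^2)$ rounds. They also proved that $\Omega(dM)$ rounds are needed to gain from cooperation, and suggested that this bound is loose. A factor $\sqrt{dH}$ remained open in the regret, and a factor $HM$ in the communication.

The factor $H$ looks intrinsic. There are $H$ regression problems of dimension $d$, and even one agent needs $\tilde\Omega(dH)$ policy switches (Gao et al., 2021). We show that it is not. An adversary influences a trajectory only through the $d$-dimensional feature of its first step, so it cannot present $dH$ learning problems one after another. Agents must still switch policies often, but they can decide most switches locally.

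| Algorithm | Regret (leading term) | Rounds | Asynchronous |
|---|---|---|---|
| He et al. (2023), one agent | $d\sqrt{H^3K}$ | N/A | N/A |
| Min et al. (2023) | $d^{3/2}H^2\sqrt K$ | $dHM^2$ | yes |
| Liang et al. (2026) | $d^{3/2}H^2\sqrt K$ | $dM(M+H)$ | no |
| **Variant 1** | $d\sqrt{H^3K}$ | $dM$ | yes |
| **Variant 2** (for $M\le d$) | $d\sqrt{H^3K}$ | $HM^2$ | yes |

*Table 1. Logarithmic factors are omitted. A synchronization of all agents is charged $M$ rounds.*

Our contributions are the following.

- We attain the minimax leading term with $\tilde O(dM)$ rounds (Theorem 5.1). Hence the communication lower bound of Min et al. is tight up to logarithmic factors.
- We introduce a communication criterion that compares two accumulated bonuses. Its analysis uses a single $d$-dimensional volume in place of $H$ determinants.
- We prove that $C\le dM/64$ rounds force regret $\Omega\big(d\sqrt{H^3K\min\{M,HM^2/C\}}\big)$ (Theorem 5.5), and we match this bound up to logarithmic factors.

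**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|u\|_\Gamma=\sqrt{u^\top\Gamma u}$. The projection of $c$ onto $[a,b]$ is $[c]_{[a,b]}$, and $[c]_+=\max\{c,0\}$. Tildes on $O,\Omega,\Theta$ hide polylogarithmic factors.

## 2 Related Work

**Multi-Agent RL.** The closest work is Min et al. (2023), which extends the asynchronous bandit algorithm of He et al. (2022). Dubey and Pentland (2021), Hsu et al. (2024) and Liang et al. (2026) treat synchronous protocols. All of these MDP algorithms have regret $\tilde O(d^{3/2}H^2\sqrt K)$, and their communication bounds grow with $H$. Liang et al. also avoid sending raw trajectories, which we do not attempt.

**RL with Linear Function Approximation.** We build on LSVI-UCB (Jin et al., 2020). The single-agent minimax rate is $d\sqrt{H^3K}$ (Zhou et al., 2021; Hu et al., 2022; He et al., 2023; Agarwal et al., 2023), and Zhao et al. (2026) reduced the lower-order term to $d^5H^4$. From this line we take variance-weighted regression and the split $V=V^\star+(V-V^\star)$, which goes back to Azar et al. (2017). Dominating all later estimates by an auxiliary value function is an idea of Hu et al. and Agarwal et al. (2023). Our auxiliary function is the reward-free uncertainty value of R. Wang et al. (2020).

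**Other Tools.** Rare updates follow Abbasi-Yadkori et al. (2011). Shrinking a bonus in anticipation of unseen data is used in batch optimization by Desautels et al. (2014). Weighing a policy's uncertainty against its suboptimality appears in Agarwal et al. (2014). Lemma 6.3 is related to bounds on online $\ell_1$ sensitivities (Woodruff and Yasuda, 2023).

## 3 Preliminaries

### 3.1 Linear MDPs

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, transition kernels $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$, for $h\in[H]$. We write $z=(s,a)$. The mean and variance of $f$ under $\mathbb P_h(\cdot\mid z)$ are $\mathbb P_hf(z)$ and $\mathbb V_hf(z)$, and $\mathbb T_hf=r_h+\mathbb P_hf$. The value functions $V_h^\pi,V_h^\star,Q_h^\star$ are the usual ones.

**Assumption 3.1** (Jin et al., 2020). There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that $\mathbb P_h(\cdot\mid z)=\langle\phi(z),\mu_h(\cdot)\rangle$ and $r_h(z)=\langle\phi(z),\gamma_h\rangle$. The unknown parameters satisfy $\|\gamma_h\|_2\le\sqrt d$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$.

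### 3.2 Cooperative Multi-Agent RL with Asynchronous Communication

We use the protocol of Min et al. In episode $k\in[K]$, one agent $m_k\in[M]$ receives $s_{k,1}$, chooses a policy $\pi_k$ and visits $z_{k,1},\dots,z_{k,H}$. It may then contact the server to upload and download data, which counts as one *round*. Inactive agents are never contacted. The regret is

$$R(K)=\sum_{k=1}^K\big[V_1^\star(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big].$$

The *switching cost* is the number of times that agents recompute their Q-functions.

The initial states may be chosen by an adversary that sees the whole past. The participation order is *oblivious* if $m_1,\dots,m_K$ is an arbitrary sequence, fixed in advance and unknown to the agents. It is *adaptive* if $m_k$ may also depend on the past.

## 4 The Proposed Algorithm

In Sections 4 and 6 and Appendices A–C, **rewards are divided by $H$**. Thus $r_h\le1/H$ and $V_h^\star\in[0,1]$ there.

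The algorithm has a parameter $\rho\ge1$ and two variants. Variant 1 sets $\omega=1$. Variant 2 sets $\omega=M$ and requires $d\rho\ge M$. The main case is Variant 1 with $\rho=1$. For a large universal constant $c_0$, put

$$\ell=\lceil\log_2K\rceil+2,\qquad L=c_0\log\frac{2\rho dHMK}{\delta},\qquad N=32\,\omega\sqrt{\rho d^3},$$

$$\beta=25L\sqrt{d\rho},\qquad \bar\beta=17\sqrt{dH}\,\beta,\qquad \zeta(x)=\frac{32\beta x}{1+32H\beta x}.$$

### 4.1 Algorithmic Design

Each agent cuts its own episodes into consecutive *batches*. It holds the set $\mathcal G$ of episodes downloaded when its current batch began, and the set $\mathcal B$ of episodes played in that batch. Episode $i$ carries weights $w_{i,h}$ and features $\phi_{i,h}=\phi(z_{i,h})$. For $t\in\{1,M\}$, let

$$\Sigma_h=I+\sum_{i\in\mathcal G}w_{i,h}\phi_{i,h}\phi_{i,h}^\top,\qquad \Delta_h=\sum_{i\in\mathcal B}w_{i,h}\phi_{i,h}\phi_{i,h}^\top,\qquad \Lambda_h^{(t)}=\Sigma_h+t\Delta_h,$$

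$$x_h^{(t)}(z)=\|\phi(z)\|_{(\Lambda_h^{(t)})^{-1}},\qquad \hat{\mathbb P}_h^{(t)}f(z)=\phi(z)^\top(\Lambda_h^{(t)})^{-1}\Big(\sum_{i\in\mathcal G}+\,t\sum_{i\in\mathcal B}\Big)w_{i,h}\phi_{i,h}f(s_{i,h+1}).$$

Define $\hat{\mathbb T}^{(t)}_hf$ in the same way, with targets $r_h(z_{i,h})+f(s_{i,h+1})$. We abbreviate $x=x^{(1)}$, $\tilde x=x^{(M)}$, $\Lambda=\Lambda^{(1)}$, $\tilde\Lambda=\Lambda^{(M)}$ and $\hat{\mathbb P}=\hat{\mathbb P}^{(1)}$. So $x$ is the agent's actual uncertainty, and $\tilde x$ is its *anticipated* uncertainty if all $M$ agents contributed a batch like its own.

**Planning.** The routine $\mathrm{Plan}(\mathcal G,\mathcal B)$ sets $V_{H+1}=W_{H+1}=0$ and computes, for $h=H,\dots,1$,

$$Q_h=\big[\hat{\mathbb T}^{(\omega)}_hV_{h+1}+\beta x_h^{(\omega)}+\zeta(\tilde x_h)\big]_{[0,\,2(H-h+1)/H]},\qquad V_h=\max_aQ_h(\cdot,a),$$

$$U_h=\min\big\{1,\ [\hat{\mathbb P}_hW_{h+1}]_++2\bar\beta x_h\big\},\qquad W_h=\max_aU_h(\cdot,a),$$

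$$\sigma_h^2=\Big[\hat{\mathbb P}_hV_{h+1}^2-\big([\hat{\mathbb P}_hV_{h+1}]_{[0,2]}\big)^2\Big]_{[0,1]}+NU_h+\frac1H .$$

These functions, including $x_h$ and $\tilde x_h$, stay frozen until the next call.

**Phase I: Interaction.** If $W_1(s_{k,1})>1/(NH)$, episode $k$ is *exploratory* and $\pi_k$ is greedy for $U$. Otherwise it is *regular* and $\pi_k$ is greedy for $Q$. The weights are $w_{k,h}=\sigma_h^{-2}(z_{k,h})$. For a regular episode the agent also records

$$X_k=\sum_{h\ge2}\zeta(x_h(z_{k,h})),\qquad Y_k=\sum_{h\ge2}\Big(\zeta(\tilde x_h(z_{k,h}))+2\cdot\mathbf 1\{32H\beta x_h(z_{k,h})>1\}\Big).$$

For an exploratory episode, $X_k=Y_k=0$.

**Phase II: Communication and Policy Update.** Variant 1 closes the batch when

$$\det(\Sigma_1+M\Delta_1)>2\det\Sigma_1 \tag{1}$$

or

$$\sum_{i\in\mathcal B}X_i\ge32\Big(\sum_{i\in\mathcal B}Y_i+4HL\Big). \tag{2}$$

Variant 2 closes it when

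$$\det(\Sigma_h+M\Delta_h)>e^{d\rho L/M}\det\Sigma_h\quad\text{for some }h. \tag{3}$$

Uploads follow a separate schedule. Suppose a batch begins after the agent's $n_0$-th episode. Its $p$-th episode is *due* when the agent finishes its own episode number $n_0+2^{\lceil\log_2p\rceil}$. It is uploaded exactly then, even if the batch closed earlier.

> **Algorithm 1.** Every agent starts with $\mathcal G=\mathcal B=\emptyset$ and calls Plan. In episode $k$, agent $m_k$ does the following.
>
> 1. Play Phase I. Add the episode to $\mathcal B$, and keep a copy until it is due.
> 2. Test the closing criterion on the enlarged $\mathcal B$.
> 3. If an episode is due or the batch closes, contact the server and upload the due episodes with their weights.
> 4. If the batch closes, download all the server's episodes into $\mathcal G$ in the same round, and set $\mathcal B=\emptyset$.
> 5. Call Plan if the batch closed, or if some $\det(\Sigma_h+M\Delta_h)$ has more than doubled since the last call.

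### 4.2 Discussion on the Criterion

Variant 1 tests a determinant only at the first step. For all later steps together, (2) asks whether the uncertainty the agent has actually paid for far exceeds the anticipated one. If it does not, the agent is already doing as well as a centralized learner. If it does, the bonus $\zeta(\tilde x_h)$ in $Q_h$ ensures that the batch is useful to the other agents.

## 5 Main Results

This section uses the original scale $r_h\in[0,1]$.

### 5.1 Regret Upper Bound

**Theorem 5.1** (Regret Upper Bound). Let Assumption 3.1 hold, and let $\delta\in(0,1)$ and $\rho\ge1$. Suppose that the participation order is oblivious, or that it is adaptive and $d\rho\ge M\ell$. With probability at least $1-\delta$, Algorithm 1 satisfies

$$R(K)=O\big(L^2d\sqrt{\rho H^3K}+L^4\rho^2\omega^2d^6H^5M\big),$$

its switching cost is $O(L^2dHM)$, and its number of rounds is at most

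$$8\ell^2L\,dM\ \ \text{(Variant 1)},\qquad\qquad \ell M+2\ell^2HM^2/\rho\ \ \text{(Variant 2)}.$$

**Remark 5.2.** For an oblivious order, Variant 1 with $\rho=1$ has regret $\tilde O(d\sqrt{H^3K}+d^6H^5M)$ with $\tilde O(dM)$ rounds. Compared with Min et al., this saves $\sqrt{dH}$ in the leading term, $HM$ in communication and $M$ in switching cost. The running time is polynomial in $d,H,M,K$ and $|\mathcal A|$. Taking $\delta=1/(2K)$ gives the same bounds in expectation.

**Remark 5.3.** The communication bound holds for every $K$, but the gain in regret needs $K$ to be large. Up to logarithms, the regret improves on Min et al. for $K\ge d^9H^6M^2$ and is minimax optimal for $K\ge d^{10}H^7M^2$.

**Remark 5.4.** For an adaptive order, take Variant 1 with $\rho=\max\{1,M\ell/d\}$. It still uses $\tilde O(dM)$ rounds, and its leading term is $\tilde O(\sqrt{d(d+M)H^3K})$. This is minimax optimal for $M\le d$, and it is at most $\tilde O(d^{3/2}H^2\sqrt K)$ for $M\le d^2H$. We claim no regret improvement for adaptive orders with larger $M$.

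### 5.2 Regret Lower Bound

**Theorem 5.5** (Regret Lower Bound). Let $d\ge32$, $H\ge2$, $K\ge d^2HM$ and $0\le C\le dM/64$. Consider any algorithm, possibly randomized and with messages of any size, that uses at most $C$ rounds in expectation on every instance. There are a linear MDP, an oblivious order and a fixed sequence of initial states for which

$$\mathbb E[R(K)]\ge c\,d\sqrt{H^3K\min\{M,\ HM^2/C\}},$$

where $c>0$ is universal and $HM^2/0=\infty$.

**Remark 5.6.** The case $M=1$, $C=0$ is the known bound $\Omega(d\sqrt{H^3K})$. It holds for every budget, since one agent may be given all the episodes. For oblivious orders and $K\ge\mathrm{poly}(d,H,M)$, the optimal regret with $C$ rounds is therefore

$$d\sqrt{H^3K}\cdot\begin{cases}\sqrt{\min\{M,\ 1+HM^2/C\}}, & C\le dM/64,\\[2pt] 1, & C>dM/64,\end{cases}$$

up to logarithmic factors in the regret and in the budget. Variant 1 attains the second line. Variant 2 with $\rho=\max\{1,HM^2/C\}$ attains the first when $C\ge HM$. Independent copies of the algorithm of He et al. (2023) attain it when $C<HM$.

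**Remark 5.7.** Minimax regret is thus attainable with $\tilde O(M\min\{d,HM\})$ rounds. Conversely, if $M>\lambda^2/c^2$, then regret $\lambda d\sqrt{H^3K}$ requires $C\ge\min\{dM/64,\ c^2HM^2/\lambda^2\}$. These bounds match for polylogarithmic $\lambda$. For polylogarithmic $M$, no communication is needed.

## 6 Overview of the Analysis

### 6.1 Technical Challenges

Three difficulties arise. First, counting determinant doublings at every step costs a factor $H$, so we need another measure of progress. Second, a data-dependent upload rule biases the server's sample. The due dates remove this bias: under an oblivious order, each episode's upload time is determined before it is played. Third, a weight chosen by one agent must remain valid for value functions computed later by others. The function $W$ guarantees this.

### 6.2 Key Ingredients of the Proof

Subscripts $k,h$ denote the objects in force in episode $k$. Let $\mathcal G_k,\mathcal B_k$ be the arguments of the call to Plan that produced them, and let $\mathcal D_k=\mathcal G_k\cup\mathcal B_k$. The Bellman excess is $e_{k,h}=Q_{k,h}-\mathbb T_hV_{k,h+1}$.

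**Lemma 6.1** (Optimism and Weights). In the setting of Theorem 5.1, with probability at least $1-\delta/2$, the following hold pointwise for all $k$ and $h$.

- (a) $\zeta(\tilde x_{k,h})\le e_{k,h}\le\min\{2,\ \zeta(\tilde x_{k,h})+2\beta x^{(\omega)}_{k,h}\}$.
- (b) $\min\{1,\mathbb P_hW_{k,h+1}+\bar\beta x_{k,h}\}\le U_{k,h}\le\mathbb P_hW_{k,h+1}+\min\{1,3\bar\beta x_{k,h}\}$.
- (c) $0\le V_{k,h}-V_h^\star\le2W_{i,h}$ for every $i\in\mathcal D_k\cup\{k\}$.
- (d) $\mathbb V_hV^\star_{h+1}\le\sigma^2_{k,h}\le\mathbb V_hV^\star_{h+1}+2NU_{k,h}+1/H$.

*Proof.* See Appendix C.3. ∎

**A Horizon-Free Potential.** For positive definite matrices $\Gamma=(\Gamma_h)_h$, define

$$F(\Gamma)(z)=\max_\pi\mathbb E^\pi\Big[\sum_{h\ge2}\Big(r_h(z_h)+\zeta\big(\|\phi(z_h)\|_{\Gamma_h^{-1}}\big)\Big)\,\Big|\,z_1=z\Big]-\mathbb P_1V_2^\star(z).$$

This is the largest amount by which a policy's uncertainty exceeds its suboptimality after the first step. It is used only in the analysis.

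**Lemma 6.2** (Potential). $F(\Gamma)(z)$ lies in $[0,1]$, is linear in $\phi(z)$, and is convex and nonincreasing in $\Gamma$.

**Lemma 6.3** (Decreasing Chains). Let $F_0\ge F_1\ge\dots\ge F_J$ be $[0,1]$-valued functions of $z$ that are linear in $\phi(z)$. For every $\epsilon>0$,

$$\sum_{i=1}^J\sup_z\log\frac{F_{i-1}(z)+\epsilon}{F_i(z)+\epsilon}\le d\log(1+1/\epsilon).$$

*Proofs.* See Appendix C.4. ∎

So $F$ can halve somewhere only $\tilde O(d)$ times, whatever $H$ is. When (2) fires, $M$ copies of the batch would halve $F$ at some $z$. By convexity, either one copy makes a $1/M$ fraction of this progress, or other batches have made comparable progress in the meantime. Each case occurs $\tilde O(dM)$ times. Appendix B gives the full argument.

## 7 Conclusion and Future Work

Asynchronous agents can learn a linear MDP at the minimax rate with $\tilde O(d)$ server contacts each on average. With the lower bound, this settles the regret–communication trade-off for oblivious orders and large $K$, up to logarithmic factors. We have not optimized the lower-order term or the message size. Our bounds also do not determine the trade-off for adaptive orders with $M\gg d$.

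## Appendix A. Clarification of Notation

The expectation $\mathbb E_k$ is conditional on the past, on $m_k$ and on $s_{k,1}$. Inside sums over steps and under $\mathbb E_k$, a state-action function with subscripts $k,h$ is evaluated at $z_{k,h}$. We take $c_0$ large enough that $L\ge\max\{\ell,\,3\log(K+1),\,\log(2+2HK)\}$.

The definitions give, on every outcome,

$$\tilde x\le x\le\min\{1,\sqrt M\tilde x\},\qquad \max\{1/H,Nx\}\le\sigma^2\le2N,\qquad \zeta(x)\le\min\{1/H,32\beta x\}. \tag{4}$$

We also use the elementary fact that $\Gamma'\succeq\Gamma\succ0$ and $\det\Gamma'\le2\det\Gamma$ imply $\Gamma'\preceq2\Gamma$.

**Indices of batches.** A batch is *live* from the download that starts it (time $0$ for an agent's first batch) until it is both closed and fully uploaded. At that moment it *completes*. Within a round, completions precede the download. For the analysis, one imaginary round after episode $K$ uploads everything and completes all remaining batches.

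Number the nonempty batches $1,\dots,J$ in order of completion, breaking ties arbitrarily. Let $p(j)<j$ be the number of batches completed before the download that starts batch $j$.

**Auxiliary matrices.** Let $\Sigma_{j,h}$ and $\Delta_{j,h}$ be the matrices $\Sigma_h$ and $\Delta_h$ at the end of batch $j$. Let $\Sigma^{\rm ser}_{j,h}$ be $I$ plus the weighted covariance of the server's episodes when batch $j$ completes. Put $A_{0,h}=I$ and

$$A_{j,h}=\Sigma^{\rm ser}_{j,h}+\sum_{i\le j}\Delta_{i,h},\qquad A^-_{j,h}=A_{j,h}-\Delta_{j,h}.$$

The server's data only grow, and the download for batch $j$ contains batches $1,\dots,p(j)$. Hence, for every $h$,

$$\tfrac12A_{p(j)}\preceq\Sigma_j\preceq A_j^-,\qquad A_{j-1}\preceq A_j^-. \tag{5}$$

## Appendix B. Proof of Regret Upper Bound

### B.1 Basic Properties of the Algorithm

A *selector* is a rule that decides whether to include episode $i$ using only information available at its start.

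**Lemma B.1** (Upload Schedule).

1. Each batch causes at most $\ell$ rounds.
2. If $i\in\mathcal G_k$, then $\mathcal D_i\subseteq\mathcal G_k$. If $i\in\mathcal D_k$, then $\mathcal D_i\subseteq\mathcal D_k$.
3. For all $\alpha_1,\dots,\alpha_J\ge0$, we have $\sum_j\big(2M\alpha_j+\sum_{p(j)<i<j}\alpha_i\big)\le2M\ell\sum_i\alpha_i$.
4. In the setting of Theorem 5.1, there is a fixed family of at most $e^{d\rho L}$ selectors such that every $\mathcal G_k$ is the set of episodes chosen by one of them.

*Proof.* See Appendix C.1. ∎

**Lemma B.2** (Asynchronous Elliptical Potential). Let $D=8\ell dHL$ and $g_{j,h}=\log\big(\det(\Sigma_{j,h}+M\Delta_{j,h})/\det\Sigma_{j,h}\big)$. Then $\sum_jg_{j,h}\le2M\ell dL$ for each $h$, and

$$\sum_{k,h}w_{k,h}x_{k,h}^2\le\sum_{k,h}\min\{1,Mw_{k,h}\tilde x_{k,h}^2\}\le MD .$$

*Proof.* See Appendix C.2. ∎

### B.2 Proof of Theorem 5.1

Apply Lemma E.1 to the following $2K+4$ sequences.

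- For each $k_0\in[K]$: $X_k\in[0,1]$ and $Y_k\in[0,3H]$, restricted to the batch that starts at episode $k_0$, if one does.
- $\sum_h\sigma^2_{k,h}\in[0,2NH]$, restricted once to regular and once to exploratory episodes.
- $\sum_h\min\{1,3\bar\beta x_{k,h}\}\in[0,H]$, restricted to exploratory episodes.
- $\sum_h[e_{k,h}]_+\in[0,2H]$, restricted to regular episodes.

Each restriction is decided at the start of the episode. With probability at least $1-\delta$, all these bounds and Lemma 6.1 hold. We work on this event.

**Step 1: criterion (2) certifies progress.** Consider Variant 1. If $32H\beta x\le1$, then $2\beta x\le\zeta(x)/8$. So Lemma 6.1(a) gives, along every possible trajectory of a regular episode,

$$\sum_{h\ge2}e_{k,h}\le Y_k+X_k/8. \tag{6}$$

Suppose that batch $j$ is closed by (2). With sums taken over this batch,

$$2\sum\mathbb E_kX_k+L\ge\sum X_k\ge32\Big(\sum Y_k+4HL\Big)\ge16\sum\mathbb E_kY_k+32HL .$$

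Thus $\sum\mathbb E_kX_k/8\ge\sum\mathbb E_kY_k+1$. Some episode $k$ of the batch, necessarily regular, therefore satisfies

$$\mathbb E_kY_k+1/K\le\mathbb E_kX_k/8. \tag{7}$$

Let $z=z_{k,1}$, which is determined at the start of that episode, and let $G=\mathbb P_1(V_2^\star-V_2^{\pi_k})(z)\ge0$. By the lower bound in Lemma 6.1(a) and backward induction, $V_{k,2}$ dominates the optimal value for the rewards $r_h+\zeta(\tilde x_{k,h})$. Since $\pi_k$ is greedy for $Q_k$,

$$F(\tilde\Lambda_k)(z)\le\mathbb P_1(V_{k,2}-V_2^\star)(z)=\mathbb E_k\sum_{h\ge2}e_{k,h}-G\le\tfrac14\mathbb E_kX_k-G-\tfrac1K,$$

where the last step uses (6) and (7).

By (5), $A_{p(j)}\preceq2\Sigma_j\preceq2\Lambda_k$. Also $\zeta(x/\sqrt2)\ge\zeta(x)/2$. Choosing $\pi=\pi_k$ in the definition of $F$ gives $F(A_{p(j)})(z)\ge\frac12\mathbb E_kX_k-G$. Finally, $\tilde\Lambda_k\preceq A_j^-+M\Delta_j$. Writing $f=F+1/K$, we conclude that

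$$f(A_j^-+M\Delta_j)(z)\le\tfrac12f(A_{p(j)})(z). \tag{8}$$

**Step 2: rounds and switches.** Let $f_i=f(A_i)$ and $\alpha_i=\sup_z\log(f_{i-1}(z)/f_i(z))$. By Lemmas 6.2 and 6.3, $\sum_i\alpha_i\le dL$. Since $A_j=(1-\frac1M)A_j^-+\frac1M(A_j^-+M\Delta_j)$, convexity gives

$$f(A_j^-)-f(A_j^-+M\Delta_j)\le M\big(f(A_j^-)-f_j\big).$$

Combine this with (8) and $f(A_j^-)\le f_{j-1}$. At the point $z$ of Step 1,

$$\tfrac12f_{p(j)}\le(f_{p(j)}-f_{j-1})+M(f_{j-1}-f_j).$$

For $i>p(j)$ we have $(f_{i-1}-f_i)/f_{p(j)}\le(f_{i-1}-f_i)/f_{i-1}\le\alpha_i$. Hence

$$\tfrac12\le M\alpha_j+\sum_{p(j)<i<j}\alpha_i .$$

By Lemma B.1(3), criterion (2) closes at most $4M\ell dL$ batches. By Lemma B.2, criterion (1) closes at most $2M\ell dL/\log2\le3M\ell dL$. At most $M$ batches never close, so $J\le8M\ell dL$ in Variant 1.

In Variant 2, a batch closed by (3) has $g_{j,h}>d\rho L/M$ for some $h$. Lemma B.2 then gives $J\le M+2\ell HM^2/\rho$. Both bounds on the number of rounds now follow from Lemma B.1(1).

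Plan is called at most $M+J+\sum_{j,h}g_{j,h}/\log2=O(L^2dHM)$ times. For Variant 2 this uses $M\le d\rho$.

**Step 3: total variance.** Since $0\le\mathbb P_hV^\star_{h+1}(z_{k,h})\le V_h^\star(s_{k,h})\le1$, shifting the index gives

$$\mathbb E_k\sum_h\mathbb V_hV^\star_{h+1}(z_{k,h})\le\mathbb E_k\sum_h\Big[V_h^\star(s_{k,h})^2-\big(\mathbb P_hV^\star_{h+1}(z_{k,h})\big)^2\Big]\le2\,\mathbb E_k\sum_h\big[V_h^\star(s_{k,h})-\mathbb P_hV^\star_{h+1}(z_{k,h})\big]\le2 .$$

Lemma 6.1(b) gives $\mathbb P_hW_{k,h+1}\le U_{k,h}$, so $\mathbb E_kU_{k,h}\le W_{k,1}(s_{k,1})$ under any policy. By Lemma 6.1(d),

$$\mathbb E_k\sum_h\sigma^2_{k,h}\le3+2NH\,W_{k,1}(s_{k,1}).$$

This is at most $5$ in a regular episode and at most $5NH\,W_{k,1}(s_{k,1})$ in an exploratory one. Let $S$ be the sum of $W_{k,1}(s_{k,1})$ over exploratory episodes. Then

$$\sum_{k\text{ reg.}}\sum_h\sigma^2_{k,h}\le10K+2NHL,\qquad \sum_{k\text{ expl.}}\sum_h\sigma^2_{k,h}\le10NHS+2NHL. \tag{9}$$

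**Step 4: exploratory episodes.** Here $\pi_k$ is greedy for $U_k$, so Lemma 6.1(b) gives $W_{k,1}(s_{k,1})\le\mathbb E_k\sum_h\min\{1,3\bar\beta x_{k,h}\}$. By Cauchy–Schwarz, Lemma B.2 and (9),

$$S\le6\bar\beta\sum_{k\text{ expl.}}\sum_hx_{k,h}+2HL\le6\bar\beta\sqrt{MD(10NHS+2NHL)}+2HL .$$

Hence $S=O(\bar\beta^2NHMD)$. There are at most $NHS=O(\bar\beta^2N^2H^2MD)$ exploratory episodes, and each has regret at most $1$.

**Step 5: regular episodes.** By Lemma 6.1(c), their total regret is at most

$$\sum_{k\text{ reg.}}(V_{k,1}-V_1^{\pi_k})(s_{k,1})=\sum_{k\text{ reg.}}\mathbb E_k\sum_he_{k,h}\le2E+4HL,\qquad E:=\sum_{k\text{ reg.}}\sum_he_{k,h}.$$

Let $B=\sum_{k\text{ reg.}}\sum_h\min\{1,\beta\tilde x_{k,h}\}$. By Lemma B.2, at most $MD$ steps have $Mw\tilde x^2>1$, and the other steps satisfy $\sum w\tilde x^2\le D$. Cauchy–Schwarz and (9) give

$$B\le MD+\beta\sqrt{D(10K+2NHL)}.$$

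In Variant 2, Lemma 6.1(a) and (4) give $E\le34B$. In Variant 1 we bound the first step and the two terms of (6) separately.

- Criterion (1) had not fired before episode $k$ in its batch, so $\tilde\Lambda_{k,1}\preceq2\Lambda_{k,1}$. Thus $x_{k,1}\le\sqrt2\,\tilde x_{k,1}$ and $\sum_{k\text{ reg.}}e_{k,1}\le35B$.
- A step with $32H\beta x>1$ has $wx^2\ge1/(2N(32H\beta)^2)$. By Lemma B.2, $\sum_kY_k\le32B+O(\beta^2H^2NMD)$.
- In each batch, (2) fails before the last episode, and $X_k\le1$. So $\sum_kX_k\le32\sum_kY_k+(128HL+1)J$.

Since $HJ\le MD$ in Variant 1, both variants satisfy $E=O(B+\beta^2H^2NMD)$.

Adding Step 4, the rescaled regret is $O(\beta\sqrt{DK}+\bar\beta^2N^2H^2MD)$. Substituting the parameters and multiplying by $H$ proves the theorem. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma B.1

(1) A batch has at most $\lceil\log_2K\rceil+1$ due dates and closes at most once.

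(2) The server held $\mathcal G_i$ before episode $i$, and the episodes of $\mathcal B_i$ are due no later than episode $i$. So a download that contains $i$ contains $\mathcal D_i$. If instead $i\in\mathcal B_k$, then $\mathcal G_i=\mathcal G_k$ and $\mathcal B_i\subseteq\mathcal B_k$.

(3) Fix an agent and a time between episodes. The *age* of a batch is the number of episodes the agent has played since the batch began. A closed live batch of length $n$ has age $y<2n$, so every later batch has age at most $y-n<y/2$. Closed batches have ages in $[1,K]$. Counting the open batch too, the agent has at most $\ell$ live batches.

If $p(j)<i<j$, then batch $j$ is live just before the round in which batch $i$ completes. So each $\alpha_i$ occurs in at most $M\ell$ inner sums. The claim follows from $2M+M\ell\le2M\ell$.

(4) Suppose the order is oblivious. The due date of episode $i$ in the agent's own count is known at its start, and the fixed order converts it to a global time, possibly infinite. So for each $n\in\{0,\dots,K\}$, the rule "include $i$ if it is due by the end of episode $n$" is a selector. These $K+1$ selectors produce every download.

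Suppose the order is adaptive. In an agent's own numbering, its uploaded episodes form an initial segment with at most $\ell$ intervals removed, one for each live batch. Any fixed choice of such sets for all agents defines a selector. There are at most $(K+1)^{(2\ell+1)M}\le e^{M\ell L}\le e^{d\rho L}$ choices. ∎

### C.2 Proof of Lemma B.2

Fix $h$. Write $\Psi=\log\det$ and $\alpha_i=\Psi(A_i)-\Psi(A_{i-1})$. Weights are at most $H$, so $\sum_i\alpha_i\le d\log(2+2HK)\le dL$. By (5) and the concavity of $\Psi$,

$$g_j\le\Psi(A_{p(j)}+2M\Delta_j)-\Psi(A_{p(j)})\le\Psi(A_{j-1}+2M\Delta_j)-\Psi(A_{p(j)})\le2M\alpha_j+\sum_{p(j)<i<j}\alpha_i .$$

Lemma B.1(3) gives the first claim.

Let $\Gamma$ be the current value of $\Sigma_h+M\Delta_h$ just before episode $k$, and put $q_{k,h}=Mw_{k,h}\|\phi_{k,h}\|^2_{\Gamma^{-1}}$. By the matrix determinant lemma, the terms $\log(1+q_{k,h})$ sum to $g_{j,h}$ over batch $j$. Line 5 of the algorithm ensures $\Gamma\preceq2\tilde\Lambda_{k,h}$. Hence

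$$\min\{1,Mw_{k,h}\tilde x_{k,h}^2\}\le\min\{1,2q_{k,h}\}\le4\log(1+q_{k,h}).$$

These terms sum to at most $8M\ell dHL=MD$. Finally, (4) gives $wx^2\le\min\{1,Mw\tilde x^2\}$. ∎

### C.3 Proof of Lemma 6.1

**A fixed function.** Fix $h$, $t\in\{1,\omega\}$, $v>0$, $\iota\ge1$, and a function $f$ whose values lie in an interval of length $4$. Put

$$\varepsilon_i=f(s_{i,h+1})-\mathbb P_hf(z_{i,h}),\qquad S_k(f)=\Big(\sum_{i\in\mathcal G_k}+\,t\sum_{i\in\mathcal B_k}\Big)w_{i,h}\phi_{i,h}\varepsilon_i,\qquad \Xi=d\rho L+t\iota .$$

We claim that, with probability at least $1-(K+1)e^{-\iota}$, for every $k$,

$$w_{i,h}\mathbb V_hf(z_{i,h})\le v\ \ \forall i\in\mathcal D_k\quad\Longrightarrow\quad\|S_k(f)\|_{(\Lambda^{(t)}_{k,h})^{-1}}\le6\sqrt{v\Xi}+24\,\Xi/N. \tag{10}$$

Use Lemma E.2 with $u_i=\sqrt{w_{i,h}}\phi_{i,h}$, $\eta_i=\sqrt{w_{i,h}}\varepsilon_i$ and $a_i=4\sqrt{w_{i,h}}$ on selected episodes, and zeros elsewhere. Here $\mathcal F_{i-1}$ is the history up to $z_{i,h}$.

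*Downloaded part.* Apply the lemma to each selector of Lemma B.1(4), with $\Gamma_0=I$, $g=dL$, $R=4/N$, and $\iota+d\rho L$ in place of $\iota$. The total failure probability is at most $e^{-\iota}$. For the selector that yields $\mathcal G_k$, Lemma B.1(2) gives $\Gamma_{i-1}\succeq\Lambda_{i,h}$ for all $i\in\mathcal G_k$. By (4), $a_i\|u_i\|_{\Gamma_{i-1}^{-1}}\le4w_{i,h}x_{i,h}(z_{i,h})\le4/N$. So this part has norm at most $\sqrt{10v\Xi}+12\Xi/N$.

*Local part.* For each $k_0$, apply the lemma from episode $k_0$ onward to the batch that starts there. Take $\Gamma_0=\Sigma_h/t$, $g=d\rho L/t$ and $R=4\sqrt t/N$. The condition on $R$ holds because $\Gamma_{i-1}\succeq\Lambda_{i,h}/t$. The condition on $g$ is automatic for $t=1$. For $t=M$ in Variant 2, it holds because $\mathcal B_k$ did not trigger (3). After $\mathcal B_k$ the matrix of the lemma is $\Lambda^{(t)}_{k,h}/t$. So this part has norm at most

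$$\sqrt t\,\Big(\sqrt{v(2d\rho L/t+8\iota)}+12\sqrt t\,\iota/N\Big)\le\sqrt{8v\Xi}+12\,\Xi/N .$$

Adding the two parts proves (10).

**Covering.** Let $\epsilon=1/(MHKN)$. Every $V_{k,h+1}$ and $W_{k,h+1}$ is specified by a vector of norm at most $3MHK$ and at most two matrices between $0$ and $I$. The function is $1$-Lipschitz in the vector. Changing one matrix by $\tau$ in Frobenius norm changes it by at most $2\bar\beta\sqrt\tau$.

As in Lemma D.6 of Jin et al. (2020), the classes of possible $V$, $V^2$ and $W$ therefore have $\epsilon$-nets in sup norm with log-size $O(d^2\log(\bar\beta dMHKN))$. We take the nets inside the classes. For large $c_0$ they have at most $e^{d^2L}$ elements in total. Moving $f$ by $\epsilon$ moves $S_k(f)$ by at most $2MHK\epsilon\le1$ in Euclidean norm.

Put $\beta_0=L\sqrt{d\rho}$. For $\iota\le2d^2L$ we have $\Xi/N\le3\beta_0/32$. For every $h$, invoke (10) in the following three ways. The second row uses $\omega\le d\rho$.

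| $f$ | $t$ | $v$ | $\iota$ | Bound in (10) |
|---|---|---|---|---|
| any net element | $1$ | $4H$ | $2d^2L$ | $24\sqrt{dH}\beta_0$ |
| $V^\star_{h+1}$ | $\omega$ | $1$ | $L$ | $12\beta_0$ |
| $V'-V^\star_{h+1}$, for $V'$ in the $V$-net | $\omega$ | $4/N$ | $2d^2L$ | $7\beta_0$ |

The total failure probability is at most $3H(K+1)e^{-L}\le\delta/2$.

Let $\theta$ be the true parameter of $\mathbb P_hf$ or $\mathbb T_hf$. The regression error at $z$ is $\phi(z)^\top(\Lambda^{(t)}_{k,h})^{-1}(S_k(f)-\theta)$, and $\|\theta\|_2\le4\sqrt d$ in all our uses. The premise of (10) always holds in the first row. Hence

$$|\hat{\mathbb P}_hf-\mathbb P_hf|\le\bar\beta x_{k,h}\qquad\text{for }f\in\{V_{k,h+1},\,V_{k,h+1}^2,\,W_{k,h+1}\}. \tag{11}$$

This proves (b) for all $k$ and $h$.

**Induction.** We prove (a), (c) and (d) by induction on $k$ and, for fixed $k$, downward on $h$. Statement (c) is trivial at $h=H+1$.

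*(a)* By (d) for earlier episodes, the premise of (10) holds in the second row. Let $V'$ be a net element within $\epsilon$ of $V_{k,h+1}$, and let $i\in\mathcal D_k$. By (c) at $h+1$ and by (b),

$$\mathbb V_h(V'-V^\star_{h+1})\le2\,\mathbb P_h|V'-V^\star_{h+1}|\le4\,\mathbb P_hW_{i,h+1}+2\epsilon\le4U_{i,h}+2\epsilon\le4\sigma_{i,h}^2/N .$$

So the premise also holds in the third row. It follows that

$$|\hat{\mathbb T}_h^{(\omega)}V_{k,h+1}-\mathbb T_hV_{k,h+1}|\le(19\beta_0+1+4\sqrt d)\,x^{(\omega)}_{k,h}\le\beta x^{(\omega)}_{k,h}.$$

Before projection, $Q_{k,h}$ thus exceeds $\mathbb T_hV_{k,h+1}+\zeta(\tilde x_{k,h})$ by an amount in $[0,2\beta x^{(\omega)}_{k,h}]$. The function $\mathbb T_hV_{k,h+1}+\zeta(\tilde x_{k,h})$ takes values in $[0,2(H-h+1)/H]$, so projection preserves both bounds. Also $e_{k,h}\le Q_{k,h}\le2$.

*(c)* For $i\in\mathcal D_k\cup\{k\}$, Lemma B.1(2) gives $x_{k,h}\le x_{i,h}$. Hence $0\le e_{k,h}\le34\beta x_{k,h}\le2\bar\beta x_{i,h}$, and

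$$0\le Q_{k,h}-Q_h^\star=e_{k,h}+\mathbb P_h(V_{k,h+1}-V^\star_{h+1})\le2\min\{1,\ \bar\beta x_{i,h}+\mathbb P_hW_{i,h+1}\}\le2U_{i,h}.$$

Maximizing over actions gives (c).

*(d)* Write $V=V_{k,h+1}$ and $V^\star=V^\star_{h+1}$. Both $\mathbb P_h(V^2-V^{\star2})$ and $(\mathbb P_hV)^2-(\mathbb P_hV^\star)^2$ lie in $[0,3\mathbb P_h(V-V^\star)]$. By (c), $|\mathbb V_hV-\mathbb V_hV^\star|\le6\,\mathbb P_hW_{k,h+1}$. By (11), the first term of $\sigma^2_{k,h}$ therefore differs from $\mathbb V_hV^\star\in[0,1]$ by at most

$$\min\{1,\ 5\bar\beta x_{k,h}+6\,\mathbb P_hW_{k,h+1}\}\le6U_{k,h}.$$

Since $N\ge6$, (d) follows. ∎

### C.4 Proofs of Lemmas 6.2 and 6.3

*Proof of Lemma 6.2.* We have $F(\Gamma)=\mathbb P_1(V'_2-V_2^\star)$, where $V'$ is the optimal value for the augmented rewards. This is linear in $\phi(z)$. The range and monotonicity follow because $\zeta$ is increasing with values in $[0,1/H]$.

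For $\phi\ne0$, the function $1/\|\phi\|_{\Gamma_h^{-1}}=\min\{\|u\|_{\Gamma_h}:u^\top\phi=1\}$ is a minimum of concave functions of $\Gamma_h$, so it is concave. Hence

$$\zeta(\|\phi\|_{\Gamma_h^{-1}})=\Big(H+\frac{1}{32\beta\|\phi\|_{\Gamma_h^{-1}}}\Big)^{-1}$$

is the reciprocal of a positive concave function, and is convex. Expectations and maxima preserve convexity. ∎

*Proof of Lemma 6.3.* Work in the span of the features, and write $F_i(z)=\phi(z)^\top\theta_i$. Consider the convex bodies

$$\mathcal Z_i=\{\theta:\ |\phi(z)^\top\theta|\le F_i(z)+\epsilon\ \text{ for all }z\}.$$

Let $u=\theta_{i-1}-\theta_i$. Since $\phi(z)^\top u=F_{i-1}(z)-F_i(z)\ge0$ for all $z$, we have $\mathcal Z_i+[-u,u]\subseteq\mathcal Z_{i-1}$.

Fix $z$ with $\phi(z)^\top u>0$. Measured in units of $\|u\|_2$, a chord of $\mathcal Z_i$ parallel to $u$ has length at most $2(F_i(z)+\epsilon)/\phi(z)^\top u$. The chord of $\mathcal Z_{i-1}$ on the same line is longer by at least $2$. By Fubini's theorem,

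$$\frac{\operatorname{vol}\mathcal Z_{i-1}}{\operatorname{vol}\mathcal Z_i}\ge1+\frac{\phi(z)^\top u}{F_i(z)+\epsilon}=\frac{F_{i-1}(z)+\epsilon}{F_i(z)+\epsilon}.$$

This inequality is trivial when $\phi(z)^\top u=0$. Take the supremum over $z$, multiply over $i$, and use $\mathcal Z_0\subseteq(1+1/\epsilon)\mathcal Z_J$. ∎

## Appendix D. Lower Bound

The construction combines the chain of hypercube bandits of Zhou et al. (2021) with the idea, used by Min et al. (2023), of presenting independent tasks one after another. Rewards have their original scale, and the notation is local to this appendix.

*Proof of Theorem 5.5.* Put

$$H'=\lfloor H/2\rfloor,\quad T=\max\{1,\lceil2C/M\rceil\},\quad u=\lceil T/H'\rceil,\quad b=\lfloor d/(2u)\rfloor,\quad q=\lfloor uH'/T\rfloor,$$

$$n=\lfloor K/(TM)\rfloor,\qquad p=\frac1{4q},\qquad \epsilon=\sqrt{\frac p{128n}}.$$

Then $u\le T\le d/16$, $b\ge d/(4u)$ and $uH'/2\le qT\le uH'$. Since $Tqb^2\le Hd^2/8$ and $K\ge d^2HM$, we have $n\ge K/(2TM)\ge4qb^2$. Hence $b\epsilon\le p/2$.

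**The MDPs.** There are $T$ tasks. Each *owns* $q$ pairs $(h,j)\in[H']\times[u]$ with distinct steps $h$, and no pair has two owners. This is possible because $u=1$ if $T\le H'$, and $q=1$ otherwise. Draw independent uniform vectors $\theta_{h,j}\in\{\pm1\}^b$, and let $\mathcal A=\{\pm1\}^b$.

The states are $o_{\tau,h}$ for $\tau\in[T]$ and $h\in[H+1]$, together with two absorbing states $g_0,g_1$. The reward is $1$ at $g_1$ and $0$ elsewhere. If task $\tau$ owns no pair at step $h$, then $o_{\tau,h}$ moves to $o_{\tau,h+1}$. If it owns $(h,j)$, action $a$ leads to $g_1$, $g_0$ and $o_{\tau,h+1}$ with respective probabilities

$$p+\epsilon\langle a,\theta_{h,j}\rangle,\qquad p-\epsilon\langle a,\theta_{h,j}\rangle,\qquad 1-2p .$$

**Linear representation.** Use an idle and an active coordinate for each task, one coordinate for each absorbing state, and $u$ blocks of $b$ coordinates. Pad with zeros up to dimension $d$. Each state has entry $1/\sqrt2$ in its idle, active or absorbing coordinate, where $o_{\tau,h}$ is active if $\tau$ owns some $(h,j)$. In that case its feature also has $a/\sqrt{2b}$ in block $j$. The coordinates of $\mu_h$ are:

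- $\sqrt2\,\delta_{o_{\tau,h+1}}$ for the idle coordinate of $\tau$;
- $\sqrt2\,\big(p\delta_{g_0}+p\delta_{g_1}+(1-2p)\delta_{o_{\tau,h+1}}\big)$ for its active coordinate;
- $\sqrt2\,\delta_{g_i}$ for the coordinate of $g_i$;
- $\sqrt{2b}\,\epsilon\,\theta_{h,j}(\delta_{g_1}-\delta_{g_0})$ for block $j$.

This gives a probability distribution for every state, action and step. We have $\|\phi\|_2\le1$ and $\|\gamma_h\|_2=\sqrt2$. For $\|f\|_\infty\le1$,

$$\Big\|\int f\,d\mu_h\Big\|_2^2\le2(2T+2)+ub\cdot8b\epsilon^2\le d .$$

So Assumption 3.1 holds.

**The schedule.** For $\tau=1,\dots,T$, each agent in turn plays a *session* of $n$ episodes from $o_{\tau,1}$. Any remaining episodes start at $g_0$.

Given the algorithm's random seed and the past, an episode has a definite planned action at each state $o_{\tau,h}$. Each owned step is reached with probability at least $(1-2p)^q\ge1/2$, whatever the actions are. Entering $g_1$ there earns at least $H/2$. So the optimal action is $\theta_{h,j}$, and each wrong sign in the plan adds at least $\epsilon H/2$ to the episode's regret.

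**Silent sessions.** Fix a session of task $\tau$, an episode in it, and one of the task's $qb$ signs. Let $\mathcal E$ be the event that the agent makes no contact in the session before this episode. Consider the agent's view, including the seed, stopped at the start of this episode or just before its first contact in the session, whichever is earlier. This view determines $\mathcal E$, and on $\mathcal E$ it determines the planned sign.

Fix all other signs, and let $P_\pm$ be the laws of the view under the two values of the chosen sign. The agent's earlier episodes and contacts all precede task $\tau$, so the two laws agree up to the start of the session. After that, at most one transition per episode differs, and its $\chi^2$-divergence is at most $16\epsilon^2/p$. The chain rule gives $\mathrm{KL}(P_+\|P_-)\le16n\epsilon^2/p=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Therefore

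$$P_+(\mathcal E,\text{ plans }-)+P_-(\mathcal E,\text{ plans }+)\ge\max\{P_+(\mathcal E),P_-(\mathcal E)\}-\tfrac14 .$$

Under the prior, the planned sign is thus wrong with probability at least $\frac12\big(\Pr[\text{the session has no contact}]-\frac14\big)$. Averaged over the $TM$ sessions, the probability of no contact is at least $1-C/(TM)\ge1/2$. So the average probability of a wrong sign is at least $1/8$, and under the prior

$$\mathbb E[R(K)]\ge\frac{TMn\,qb}{8}\cdot\frac{\epsilon H}2=\Omega\big(Hb\sqrt{qTMK}\big)=\Omega\big(d\sqrt{H^3KM/u}\big).$$

Finally, $u\le2+6C/(HM)$, so $M/u\ge\frac18\min\{M,HM^2/C\}$. Some choice of the signs attains the prior average. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1.** Let $Z_k\in[0,B]$ be determined by the end of episode $k$. With probability at least $1-2e^{-L}$, for all $n$,

$$\sum_{k\le n}Z_k\le2\sum_{k\le n}\mathbb E_kZ_k+BL,\qquad \sum_{k\le n}\mathbb E_kZ_k\le2\sum_{k\le n}Z_k+2BL .$$

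*Proof.* Rescale to $B=1$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum(Z_k-2\mathbb E_kZ_k)$ and $\exp\sum(\mathbb E_kZ_k/2-Z_k)$ are supermartingales. Apply Ville's inequality. ∎

The next lemma is a self-normalized Bernstein inequality of a known kind; see Zhou et al. (2021) and Akhavan et al. (2025). We prove the form we need using the recursion of Dani et al. (2008).

**Lemma E.2.** Let $(\mathcal F_i)$ be a filtration, and let $u_i\in\mathbb R^d$ and $a_i\ge0$ be $\mathcal F_{i-1}$-measurable. Let $\eta_i$ be martingale differences with $|\eta_i|\le a_i$. Let $\Gamma_0\succ0$ be $\mathcal F_0$-measurable, and put $\Gamma_n=\Gamma_0+\sum_{i\le n}u_iu_i^\top$. Fix $v,R,g>0$ and $\iota\ge1$. Call $n$ *admissible* if $\log(\det\Gamma_n/\det\Gamma_0)\le g$ and, for all $i\le n$,

$$\mathbb E[\eta_i^2\mid\mathcal F_{i-1}]\le v,\qquad a_i\|u_i\|_{\Gamma_{i-1}^{-1}}\le R .$$

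With probability at least $1-e^{-\iota}$, every admissible $n$ satisfies

$$\Big\|\sum_{i\le n}\eta_iu_i\Big\|_{\Gamma_n^{-1}}\le\tau:=\sqrt{v(2g+8\iota)}+3R\iota .$$

*Proof.* Let $Z_n$ be the square of the left side. Put $q=\|u_n\|^2_{\Gamma_{n-1}^{-1}}$ and $y=u_n^\top\Gamma_{n-1}^{-1}\sum_{i<n}\eta_iu_i$. The Sherman–Morrison formula gives

$$Z_n-Z_{n-1}=\xi-\frac{y^2}{1+q},\qquad \xi:=\frac{2y\eta_n+q\eta_n^2}{1+q}.$$

Suppose that $n$ is admissible and $Z_{n-1}\le\tau^2$. Both conditions are $\mathcal F_{n-1}$-measurable. Then $|\xi|\le2\tau R+R^2\le3\tau R$, and conditionally on $\mathcal F_{n-1}$,

$$\mathbb E\xi\le\frac{vq}{1+q},\qquad \mathbb E\xi^2\le\frac{8vy^2+2R^2vq}{1+q}.$$

Let $\lambda=1/(8v+3\tau R)$, so that $|\lambda\xi|\le1$, $8\lambda v\le1$ and $2\lambda R^2\le1$. Using $e^s\le1+s+s^2$ for $|s|\le1$,

$$\log\mathbb E\big[e^{\lambda(Z_n-Z_{n-1})}\mid\mathcal F_{n-1}\big]\le\frac{2\lambda vq}{1+q}\le2\lambda v\log(1+q).$$

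Stop at the last admissible index or at the first $n$ with $Z_n>\tau^2$, whichever is earlier. The stopped process $\exp\big(\lambda Z_n-2\lambda v\log(\det\Gamma_n/\det\Gamma_0)\big)$ is a supermartingale. By Ville's inequality, it stays below $e^\iota$ with probability at least $1-e^{-\iota}$. On that event, a first admissible $n$ with $Z_n>\tau^2$ would satisfy

$$Z_n\le2vg+\iota(8v+3\tau R)\le\tau^2,$$

a contradiction. ∎
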